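\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf A short proof of the adaptive rates for the nonparametric additive model in random design with long-memory errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, elementary proof of the risk bound of Benhaddou and Liu (2022) for wavelet hard thresholding in additive regression with random design and long-memory Gaussian errors. Given the errors, each empirical coefficient is an average of independent variables. The dependence then enters only through the variances of two sample means, so no martingale theory is needed. One argument covers homoskedastic and heteroskedastic errors, any fixed number of predictors, and all thresholds above a multiple of $\sqrt{\ln(N)/N}$. That threshold attains the announced rate without knowledge of the long-memory parameter. The larger thresholds of the original paper are also covered, and we show that they do not always attain it. We also give a short proof of the accompanying lower bounds, under conditions that cannot be omitted.\\

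\noindent{\bf Keywords and phrases:} Additive model, hard thresholding, Besov space, random design, long memory\\
{\bf AMS (2000) Subject Classification: 62G05, 62G20, 62G08}
\end{abstract}

\section{Introduction}

Suppose that one observes $(t_i,x_i,y_i)$, $i=1,\dots,N$, where
\begin{equation}\label{model}
y_i=U(t_i,x_i)+\sigma(t_i,x_i)\eps_i,\qquad U(t,x)=\beta_o+f(t)+g(x).
\end{equation}
The design points $\bt_i=(t_i,x_i)$ are i.i.d.\ on $[0,1]^2$ with known density $h(t,x)=h_1(t)h_2(x)$, and $\sigma$ is a known function, possibly constant. The error sequence is independent of the design and has the form
\begin{equation}\label{linear}
\eps_i=\sum_{l\ge0}a_l\eta_{i-l},\qquad a_0=1,\qquad a_l\sim l^{-(1+\alpha)/2},\qquad 0<\alpha<1,
\end{equation}
with i.i.d.\ centered, nondegenerate Gaussian $\eta_i$. The function $U$ is to be estimated in $L^2([0,1]^2)$. The main result of Benhaddou and Liu (2022), cited below as BL, is that a wavelet hard-thresholding estimator has maximal risk at most a constant times
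\begin{equation}\label{rate}
A^2\left[\frac{\ln(N)}{A^2N}\right]^{\frac{2s}{2s+1}}\vee\frac1{N^{\alpha}},
\end{equation}
where $s$ and $A$ are the Besov smoothness and radius of the rougher component. This is their Theorem 2 for constant $\sigma$, Theorem 4 for variable $\sigma$, and Theorem 6 for $r$ predictors.

Earlier work on additive models includes Stone (1985) and, with wavelets, Zhang and Wong (2003) and Chesneau, Fadili and Maillot (2015). For long-memory errors, Efromovich (1999) and Yang (2001) found that a random design confines the effect of the dependence to the estimation of the mean. The closest predecessor of BL is Kulik and Raimondo (2009), who analyze thresholding through a martingale approximation. Following them, BL use Rosenthal's inequality for martingales, fourth moment bounds, and Bernstein inequalities for independent variables and for martingales, the latter with a truncation argument. Benhaddou (2026) uses the same method in deconvolution. Caron Parte, Dedecker and Michel (2026) study penalized least squares conditionally on the design, with penalties that depend on the memory parameter.

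The aim of this paper is to prove \eqref{rate} directly. We condition on the errors. The empirical coefficients then become averages of independent variables, centered at the coefficients of $U+\bar\eps\sigma$, where $\bar\eps$ is the sample mean of the errors. Two observations finish the proof. First, by Bessel's inequality the shift $\bar\eps\sigma$ costs $O(\bar\eps^2)$ over all coefficients together, so the threshold need not exceed it. Second, the conditional tails of all the coefficients are governed by the single average $N^{-1}\sum_i\cosh\eps_i$, and we need only its variance. The argument consists of Lemmas \ref{lem:err} and \ref{lem:tail} and the proof of Theorems \ref{th:up} and \ref{th:up2}. It quotes no probability inequality.

The role of $\bar\eps$ is the insight of Efromovich (1999) and Yang (2001), and a term analogous to our shift appears in Kulik and Raimondo (2009) and in BL. The exponential moment calculation is Bernstein's. The pointwise thresholding inequality and the Besov summation adapt standard arguments; see Delyon and Juditsky (1996) and Donoho, Johnstone, Kerkyacharian and Picard (1996).

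The statement in BL needs one correction. Their thresholds are at least of order $\ln(N)/\sqrt N$, and with them \eqref{rate} is false in general. We bound the risk for every threshold above a multiple of $\sqrt{\ln(N)/N}$, theirs included, and the smallest choice gives \eqref{rate} in all cases. Remarks \ref{rem:const} and \ref{rem:var} give the details. The lower bounds and counterexamples below complete the comparison with BL and are not used in the proof of \eqref{rate}.

\section{Estimation Algorithm}

For $m=1,2$, let $\{1,\psi^{(m)}_{jk}: j\ge0,\ 0\le k<2^j\}$ be an orthonormal basis of $L^2([0,1])$ obtained by periodizing a bounded, compactly supported wavelet. We use only the properties
\begin{equation}\label{loc}
\sum_k|\psi^{(m)}_{jk}|\le C2^{j/2},\qquad \|\psi^{(m)}_{jk}\|_1\le C2^{-j/2}.
\end{equation}
For $\nu=(m,j,k)$, let $e_\nu(\bt)$ be $\psi^{(m)}_{jk}$ evaluated at the $m$th coordinate of $\bt$, and put $e_o=1$. These functions form an orthonormal basis of the additive functions in $L^2([0,1]^2)$. Write
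\[
\beta_\nu=\langle U,e_\nu\rangle,\qquad \sigma_\nu=\langle\sigma,e_\nu\rangle,\qquad \delta=\sqrt{\ln(N)/N}.
\]
Choose $J$ with $2^J\asymp N/\ln(N)=\delta^{-2}$ and let $\Lambda=\{(m,j,k):j<J\}$. The estimator with threshold $\lambda$ is
\begin{equation}\label{est}
\widehat U_N=\widehat\beta_o+\sum_{\nu\in\Lambda}\widehat\beta_\nu\,\II\big(|\widehat\beta_\nu|>\lambda\big)e_\nu,
\qquad
\widehat\beta_\nu=\frac1N\sum_{i=1}^N\frac{y_i\,e_\nu(\bt_i)}{h(\bt_i)}.
\end{equation}
This is the estimator of BL. Their additional scaling terms vanish identically, since the scaling function at level zero is $1$.

\medskip\noindent
{\bf Assumption A.1.} $|U|\le M$ and $0<\sigma\le M$.\\
{\bf Assumption A.2.} The density $h$ is bounded and bounded away from zero.\\
{\bf Assumption A.3.} $\int_0^1f=\int_0^1g=0$.\\
{\bf Assumption A.4.} With $1\le p,q\le\infty$, $s_m>\max\{0,1/p-1/2\}$ and $s_m^*=s_m+1/2-1/p$,
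\begin{equation}\label{besov}
\Big(\sum_j2^{js_m^*q}\Big(\sum_k|\beta_{(m,j,k)}|^p\Big)^{q/p}\Big)^{1/q}\le A_m\quad\mbox{for each }m.
\end{equation}

These assumptions are in force throughout. Let $B$ be the class of additive functions $U$ that satisfy them, and let $R(B)=\inf_{\widetilde U}\sup_{U\in B}\EE\|\widetilde U-U\|^2$ be its minimax risk. Put
\[
s=\min_m s_m,\qquad A=\max\{A_m:s_m=s\},\qquad \Phi(b)=A^2\big(b^2/A^2\big)^{\frac{2s}{2s+1}},
\]
so that \eqref{rate} equals $\Phi(\delta)\vee N^{-\alpha}$. Positive constants $C$ and $c$ do not depend on $N$, $U$, $\nu$ or the radii. All bounds are asserted for sufficiently large $N$, uniformly over $B$.

\begin{remark}\rm
The proofs in BL use the sup-norms of $f$, $g$ and $\sigma$, and A.1 makes this explicit. It also bounds $\beta_o$, as it must, since the variance of $\widehat\beta_\nu$ grows like $\beta_o^2$. The range in A.4 contains the range $s\ge\max\{1/p,1/2\}$ of their Theorem 1. Some restriction is needed. If $0<s<1/p-1/2$, then about $2^{J(1-ps)}$ coefficients at level $J$, each a small multiple of $2^{-J/2}$, define a member of $B$. Its unestimated part has squared norm of order $\delta^{2ps}\gg\Phi(\delta)$.
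\end{remark}

\section{Minimax rates and adaptivity: constant $\sigma$}

Let $\kappa$ be the interpolation error of the noise, that is, the infimum of $\Var(\sum_{l\in\mathbb Z}d_l\eps_l)$ over finitely supported sequences with $d_0=1$. It is positive when the spectral density is bounded away from zero, as it is for fractionally integrated white noise.

\begin{theorem}\label{th:low}
Let $\sigma$ be constant. Then $R(B)\ge cN^{-\alpha}$. If $\kappa>0$, then
\[
R(B)\ge c\left\{A^2\left[\frac1{A^2N}\right]^{\frac{2s}{2s+1}}\vee\frac1{N^\alpha}\right\}.
\]
\end{theorem}

We turn to the upper bound. The next identity and the two lemmas hold whether or not $\sigma$ is constant. Write $\EE_\eps$ for expectation given the errors. Conditionally on the errors, the summands of $\widehat\beta_\nu$ are independent with means $\beta_\nu+\eps_i\sigma_\nu$. Hence
\begin{equation}\label{dec}
\widehat\beta_\nu=\beta_\nu+\bar\eps\,\sigma_\nu+\xi_\nu,\qquad \xi_\nu=\widehat\beta_\nu-\EE_\eps\widehat\beta_\nu .
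\end{equation}

\begin{lemma}\label{lem:err}
The averages $\bar\eps=N^{-1}\sum_{i=1}^N\eps_i$ and $W=N^{-1}\sum_{i=1}^N\cosh\eps_i$ satisfy $\EE\bar\eps^2\le CN^{-\alpha}$ and $\Var W=o(N^{-\alpha})$.
\end{lemma}

\begin{lemma}\label{lem:tail}
There is a constant $\gamma_0$ such that, for $\lambda\ge\gamma_0\delta$ and $\nu\in\Lambda\cup\{o\}$,
\[
\EE\xi_\nu^2\le\frac CN,\qquad
\EE\big[\xi_\nu^2\,\II(|\xi_\nu|>\lambda/2)\big]\le\frac CN\Big(\frac1N+\Var W\Big).
\]
It depends only on $M$, $\inf h$, the wavelets, and upper bounds for $2^J\delta^2$ and $\Var\eps_1$.
\end{lemma}

\begin{theorem}\label{th:up}
Let $\sigma$ be constant, and let $\lambda=\lambda_N\to0$ with $\lambda\ge\gamma_0\delta$. Then
\begin{equation}\label{up}
\sup_{U\in B}\EE\|\widehat U_N-U\|^2\le C\big\{\Phi(\lambda)\vee N^{-\alpha}\big\}.
\end{equation}
In particular, if $\lambda=\gamma\sqrt{\ln(N)/N}$ with fixed $\gamma\ge\gamma_0$, then
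\begin{equation}\label{main}
\sup_{U\in B}\EE\|\widehat U_N-U\|^2\le C\left\{A^2\left[\frac{\ln(N)}{A^2N}\right]^{\frac{2s}{2s+1}}\vee\frac1{N^{\alpha}}\right\}.
\end{equation}
\end{theorem}

The next result shows that the differences from the statements in BL are unavoidable.

\begin{proposition}\label{pr:const}
(i) For any threshold $\lambda=\lambda_N\to0$, there is $U\in B$ such that $\|\widehat U_N-U\|^2\ge c\Phi(\lambda)$ whatever the data.\\
(ii) For every $\alpha$, some sequence \eqref{linear} has $\kappa=0$. If $\kappa=0$, $h\equiv\sigma\equiv1$, $p=2$ and $\alpha>2s/(2s+1)$, then $R(B)=o(N^{-2s/(2s+1)})$.
\end{proposition}

\begin{remark}\label{rem:const}\rm
Theorem 2 of BL asserts \eqref{main} for $\lambda=\gamma\ln(N)/\sqrt N$. If $\alpha<2s/(2s+1)$, this follows from \eqref{up}. Otherwise it is false: by \eqref{up} and Proposition \ref{pr:const}(i), the maximal risk has exact order $[\ln^2(N)/N]^{2s/(2s+1)}$. Thus Theorem \ref{th:up} proves the original assertion whenever it holds under A.1--A.4, and it recovers the announced rate in the remaining case by lowering the threshold. Kulik and Raimondo (2009, Remark 4.4) attribute the extra $\sqrt{\ln N}$ in this threshold to the martingale approximation.
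\end{remark}

\begin{remark}\rm
Theorem 1 of BL does not assume $\kappa>0$. Its proof takes for granted that the inverse covariance matrix of the errors has trace $O(N)$. The condition $\kappa>0$ supplies this bound, and by Proposition \ref{pr:const}(ii) the theorem fails without it.
\end{remark}

\section{Minimax rates and adaptivity: non-constant $\sigma$}

\begin{theorem}\label{th:low2}
Let $\inf\sigma>0$. If $\kappa>0$, then $R(B)\ge c\Phi(N^{-1/2})$. If some positive multiple of $\sigma$ belongs to $B$, then $R(B)\ge cN^{-\alpha}$.
\end{theorem}

\begin{theorem}\label{th:up2}
The bounds \eqref{up} and \eqref{main} hold, with the same thresholds, for every function $\sigma$ that satisfies A.1.
\end{theorem}

\begin{remark}\label{rem:var}\rm
No knowledge of $\alpha$ is therefore needed, whatever the form of $\sigma$. BL instead use a threshold of order $\sqrt{\ln(N)/N^\alpha}$ at each $\nu$ with $\sigma_\nu\ne0$. Our proof treats the coefficients one at a time, so inequality \eqref{oracle} below holds for any thresholds $\lambda_\nu\ge\gamma_0\delta$, including theirs. However, if no $\sigma_\nu$ vanishes, then \eqref{up} and Proposition \ref{pr:const}(i) show that their choice has maximal risk of exact order $[\ln(N)/N^\alpha]^{2s/(2s+1)}$. This exceeds \eqref{rate} by a power of $N$.
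\end{remark}

Theorem 3 of BL asserts the lower bound $N^{-\alpha}$ for all $\sigma$ bounded away from zero. A restriction on $\sigma$ is necessary.

\begin{proposition}\label{pr:var}
If $\sigma$ is not almost everywhere equal to an additive function and $\alpha<2s/(2s+1)$, then $R(B)=o(N^{-\alpha})$.
\end{proposition}

\section{The general $r$-dimensional additive model}

Now let $U(\bt)=\beta_o+\sum_{m=1}^rf_m(t_m)$ on $[0,1]^r$, with $r$ fixed and $\int_0^1f_m=0$. Keep the definitions and assumptions of Section 2, with $m$ running from $1$ to $r$. The known design density $h$ need not be a product.

\begin{theorem}\label{th:r}
Theorems \ref{th:low}--\ref{th:up2} hold in this model, with constants that may depend on $r$. In particular, the rate \eqref{rate} is attained with $s=\min\{s_1,\dots,s_r\}$.
\end{theorem}

\section{Proofs}

All proofs are written for general $r$, so they also establish Theorem \ref{th:r}. The next two lemmas serve only the lower bounds.

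\begin{lemma}[Assouad; see Tsybakov (2009), Theorem 2.12]\label{lem:assouad}
Let $P_\omega$, $\omega\in\{0,1\}^n$, be probability measures whose Kullback divergence is at most $K_0$ whenever the indices differ in one coordinate. Then every estimator $\widetilde\omega$ satisfies $\max_\omega\EE_\omega\#\{k:\widetilde\omega_k\ne\omega_k\}\ge ne^{-K_0}/4$.
\end{lemma}

\begin{lemma}\label{lem:blue}
The covariance matrix $\Sigma$ of $(\eps_1,\dots,\eps_N)$ is invertible, and $S={\bf 1}^T\Sigma^{-1}{\bf 1}\le CN^\alpha$.
\end{lemma}

Under regularity conditions on the spectral density, this order is due to Adenstedt (1974); see also Ginovyan (2026). To obtain it from \eqref{linear} alone, we reflect zeros as in the theory of Christoffel functions; compare M\'at\'e and Nevai (1980).

\medskip\noindent
{\bf Proof of Lemma \ref{lem:blue}.} Put $a(z)=\sum_la_lz^l$ and, for $u\in\mathbb R^N$, $P(z)=\sum_iu_iz^{N-i}$. Then $u^T\Sigma u=\Var(\eta_0)\|Pa\|^2$, with the $L^2$-norm on the unit circle. This is positive for $u\ne0$. Take $u=\Sigma^{-1}{\bf 1}$, so that $P(1)=u^T\Sigma u=S$.

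Replace each factor $z-z_0$ of $P$ with $|z_0|<1$ by $1-\bar z_0z$. The result $Q$ satisfies $|Q|=|P|$ on the circle, and it is a constant times fewer than $N$ factors $1-wz$ with $|w|\le1$. For $\tau=1-1/N$,
\[
|1-w\tau|^2-\tau|1-w|^2=(1-\tau)(1-\tau|w|^2)\ge0,
\]
so $|Q(\tau)|^2\ge\tau^N|Q(1)|^2\ge S^2/4$. Also $a(\tau)\ge cN^{(1-\alpha)/2}$ by \eqref{linear}. The Cauchy--Schwarz inequality for the power series $Qa$ now gives
\[
cS^2N^{1-\alpha}\le|Q(\tau)a(\tau)|^2\le\frac{\|Qa\|^2}{1-\tau^2}\le N\|Pa\|^2\le CNS.\qquad\Box
\]

\medskip\noindent
{\bf Proof of Theorems \ref{th:low} and \ref{th:low2}.} For orthonormal $\phi_1,\dots,\phi_n$, consider
\begin{equation}\label{cube}
U_\omega=M/2+b\sum_{k=1}^n\omega_k\phi_k,\qquad\omega\in\{0,1\}^n.
\end{equation}
Suppose that $\omega$ and $\omega'$ differ only in coordinate $k$. The variables $v_i=b\phi_k(\bt_i)/\sigma(\bt_i)$ are i.i.d., so the Kullback divergence between the two laws of the data is
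\begin{equation}\label{kl}
\tfrac12\EE\, v^T\Sigma^{-1}v=\tfrac12\Var(v_1)\operatorname{tr}\Sigma^{-1}+\tfrac12(\EE v_1)^2S.
\end{equation}
If \eqref{kl} is bounded and all $U_\omega$ lie in $B$, then rounding an estimator to the nearest $U_\omega$ and applying Lemma \ref{lem:assouad} gives $R(B)\ge cnb^2$.

For the bound $N^{-\alpha}$, take $n=1$, $\phi_1=\sigma/\|\sigma\|$ and $b=N^{-\alpha/2}$. Both functions lie in $B$. Since $v_1$ is constant, \eqref{kl} is bounded by Lemma \ref{lem:blue}.

For the other bound, take $b=N^{-1/2}$ and an $m$ with $(s_m,A_m)=(s,A)$. Let the $\phi_k$ be the $n=2^j$ functions $e_{(m,j,k)}$, where $j$ is the largest integer with $b2^{j(s+1/2)}\le A$. Then \eqref{besov} holds, $|U_\omega-M/2|\le CA2^{-js}\to0$ by \eqref{loc}, and $nb^2\ge c\Phi(b)$. The $i$th diagonal entry of $\Sigma^{-1}$ is the reciprocal of the conditional variance of $\eps_i$ given the other $N-1$ errors. Hence $\operatorname{tr}\Sigma^{-1}\le N/\kappa$. As $\EE v_1^2\le C/N$, \eqref{kl} is again bounded. $\Box$

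\medskip\noindent
{\bf Proof of Lemma \ref{lem:err}.} Let $\rho_k=\Cov(\eps_0,\eps_k)$. By \eqref{linear}, for $k\ge1$,
\begin{equation}\label{cov}
|\rho_k|\le C\int_0^\infty[u(u+k)]^{-(1+\alpha)/2}\,du\le Ck^{-\alpha}.
\end{equation}
Summing gives $\EE\bar\eps^2\le CN^{-\alpha}$. Next, $2\cosh u\cosh v=\cosh(u+v)+\cosh(u-v)$, and $\EE\cosh Z=e^{\Var(Z)/2}$ for centered Gaussian $Z$. Therefore
\[
\Cov(\cosh\eps_0,\cosh\eps_k)=e^{\rho_0}(\cosh\rho_k-1)\le C\rho_k^2,
\]
and $\Var W\le CN^{-1}\sum_{k=1}^Nk^{-2\alpha}=o(N^{-\alpha})$. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:tail}.} Let $X_i=y_ie_\nu(\bt_i)/h(\bt_i)$ and $w_i=1+|\eps_i|$. We have $|y_i|\le Mw_i$, $\|e_\nu\|=1$ and $|e_\nu|\le C/\delta$. So there is a constant $K$ with
\[
|X_i|\le Kw_i/\delta,\qquad \EE_\eps X_i^2\le K^2w_i^2 .
\]
Conditional independence gives
\begin{equation}\label{var}
\EE_\eps\xi_\nu^2\le CW/N.
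\end{equation}
This proves the first claim, since $\mu=\EE W=e^{\rho_0/2}$ is a constant.

Put $\theta=\delta/(2K)$. The inequalities $e^u\le1+u+u^2e^{|u|}/2$, $u^2\le8e^{|u|/2}$ and $e^{w_i}\le6\cosh\eps_i$ yield
\[
\EE_\eps e^{\pm\theta X_i}\le1\pm\theta\EE_\eps X_i+\tfrac18\delta^2w_i^2e^{w_i/2}
\le\exp\big(\pm\theta\EE_\eps X_i+6\delta^2\cosh\eps_i\big).
\]
Multiplying over $i$ and using $N\delta^2=\ln N$, we find that $Z=\theta N|\xi_\nu|$ satisfies $\EE_\eps e^Z\le2N^{6W}$.

Set $\gamma_0=8K(12\mu+1)$. If $|\xi_\nu|>\lambda/2$, then $Z/2>(12\mu+1)\ln N$, so $Z^2\le8e^{Z/2}\le8N^{-12\mu-1}e^Z$. Since $\xi_\nu^2\le CZ^2/N$,
\[
\EE_\eps\big[\xi_\nu^2\,\II(|\xi_\nu|>\lambda/2)\big]\le CN^{-2}N^{6(W-2\mu)}.
\]
On $\{W\le2\mu\}$ this is at most $CN^{-2}$. On $\{W>2\mu\}$ we have $W\le W^2\le4(W-\mu)^2$, so \eqref{var} bounds the left side by $C(W-\mu)^2/N$. Taking expectations proves the second claim. $\Box$

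\medskip\noindent
{\bf Proof of Theorems \ref{th:up} and \ref{th:up2}.} For real numbers $u=\beta+b+\xi$, put $\xi^*=|\xi|\,\II(|\xi|>\lambda/2)$. We claim that
\begin{equation}\label{thr}
\big|u\,\II(|u|>\lambda)-\beta\big|\le2\big(\min\{|\beta|,\lambda\}+|b|+\xi^*\big).
\end{equation}
Indeed, $|u-\beta|\le\lambda/2+|b|+\xi^*$, so the left side is always at most $3\lambda/2+|b|+\xi^*$. If $|u|\le\lambda$, it equals $|\beta|$. If $|u|>\lambda$, then $\lambda/2<|\beta|+|b|+\xi^*$, and it equals $|u-\beta|\le|\beta|+2|b|+2\xi^*$. This proves \eqref{thr}.

Apply \eqref{thr} to \eqref{dec}, square, and sum over $\Lambda$, which has at most $N$ elements. The constant term contributes at most $2\bar\eps^2\sigma_o^2+2\xi_o^2$. Parseval's identity, Bessel's inequality $\sum_\nu\sigma_\nu^2\le\|\sigma\|^2$ and Lemma \ref{lem:tail} give
\begin{equation}\label{oracle}
\EE\|\widehat U_N-U\|^2\le12\sum_{\nu\in\Lambda}\min\{\beta_\nu^2,\lambda^2\}+\sum_{\nu:\,j\ge J}\beta_\nu^2
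+12\|\sigma\|^2\EE\bar\eps^2+C\Big(\frac1N+\Var W\Big).
\end{equation}
The last two terms are at most $CN^{-\alpha}$ by Lemma \ref{lem:err}.

For the two sums we use only $\sum_k|\beta_{(m,j,k)}|^p\le A_m^p2^{-jps_m^*}$. We may assume $p\le2$, since for $p>2$ condition \eqref{besov} implies this bound with $p=2$, by H\"older's inequality. As $\min\{\beta^2,\lambda^2\}\le\lambda^{2-p}|\beta|^p$, component $m$ contributes to the first sum at most
\[
\sum_{j\ge0}\min\big\{2^j\lambda^2,\ \lambda^{2-p}A_m^p2^{-jps_m^*}\big\}\le CA_m^2\big(\lambda^2/A_m^2\big)^{\frac{2s_m}{2s_m+1}}\le C\Phi(\lambda).
\]
Here the two geometric sequences cross at $2^j=(A_m/\lambda)^{2/(2s_m+1)}$, and the last step uses $\lambda\to0$. Finally, $|\beta_\nu|\le M\|e_\nu\|_1\le C2^{-j/2}$, so
\[
\sum_k\beta_{(m,j,k)}^2\le C2^{-j(2-p)/2}A_m^p2^{-jps_m^*}=CA_m^p2^{-jps_m}.
\]
The second sum is thus $O(\delta^{2ps})$. This is $o(\Phi(\lambda))$, because $p>2/(2s+1)$ by A.4. Hence \eqref{up} holds, and \eqref{main} follows. $\Box$

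\medskip\noindent
{\bf Proof of Proposition \ref{pr:const}.} (i) Use the second choice of \eqref{cube} above, now with $b=\lambda/2$ and all $\omega_k=1$. A thresholded coefficient is either zero or larger than $\lambda$ in modulus, so it misses $\lambda/2$ by at least $\lambda/2$. The loss is therefore at least $nb^2\ge c\Phi(\lambda)$.

(ii) Let $\zeta_i=\eta_i+\frac12\sum_{l\ge1}l^{-(1+\alpha)/2}\eta_{i-l}$. Then $\eps_i=\zeta_i+\zeta_{i-1}$ has the form \eqref{linear}. For $d_l=(-1)^l(1-|l|/L)_+$, the sum $\sum_ld_l\eps_l$ combines $2L$ consecutive $\zeta_l$ with weights $\pm1/L$. Its variance is $O(L^{-\alpha})$ by \eqref{cov} applied to $\zeta$. Thus $\kappa=0$.

Now assume the hypotheses of the second assertion. Fix a finitely supported $d$ with $d_0=1$, and put $\kappa_d=\Var(\sum_ld_l\eps_l)$. Let $V$ be the estimator in \eqref{main} computed from the first $n=\lfloor N/3\rfloor$ observations. Then $G=U-V$ satisfies $\EE\|G\|^2\to0$ uniformly on $B$. Choose a set $I$ of $n$ indices such that $n<i+l\le N$ whenever $i\in I$ and $d_l\ne0$. For $\nu=(m,j,k)$ define
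\[
\widetilde\beta_\nu=\langle V,e_\nu\rangle+\frac1n\sum_{i\in I}e_\nu(\bt_i)\sum_ld_l\big(y_{i+l}-V(\bt_{i+l})\big).
\]
Its error is
\[
\widetilde\beta_\nu-\beta_\nu=\frac1n\sum_{i\in I}e_\nu(\bt_i)\sum_ld_l\eps_{i+l}
+\sum_l\frac{d_l}n\sum_{i\in I}\Big[e_\nu(\bt_i)G(\bt_{i+l})-\II(l=0)\langle G,e_\nu\rangle\Big].
\]
The points $\bt_i$, $i>n$, are i.i.d.\ uniform and independent of $(G,\eps)$, and $\int e_\nu=0$. Hence each sum over $i$ has orthogonal terms. For $l\ne0$ this is because $i=i'+l$ and $i'=i+l$ cannot both hold. It follows that
\[
\EE(\widetilde\beta_\nu-\beta_\nu)^2\le\frac{2\kappa_d}{n}+\frac{C_d}{n}\,\EE\big(\|G\|^2+\|e_\nu G\|^2\big),
\]
where $C_d$ depends only on $d$. By \eqref{loc}, $\sum_{\nu:\,j<J'}e_\nu^2\le C2^{J'}$. The estimator $\widehat\beta_o+\sum_{\nu:\,j<J'}\widetilde\beta_\nu e_\nu$ therefore has risk at most
\[
C\Big\{N^{-\alpha}+2^{J'}\frac{\kappa_d+o(1)}N+\sum_mA_m^22^{-2J's_m}\Big\}.
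\]
Taking $2^{J'}$ within a factor of two of $DN^{1/(2s+1)}$ gives
\[
\limsup_{N\to\infty} N^{2s/(2s+1)}R(B)\le C\big(D\kappa_d+A^2D^{-2s}\big),
\]
with $C$ independent of $d$ and $D$. Let $\kappa_d\to0$ and then $D\to\infty$. $\Box$

\medskip\noindent
{\bf Proof of Proposition \ref{pr:var}.} The projection of $\sigma$ onto the additive functions is a linear combination of its marginal integrals, so it is bounded. Subtracting it from $\sigma$ and rescaling gives a bounded $\phi$, orthogonal to all additive functions, with $\langle\phi,\sigma\rangle=1$. Then $\widehat\eps=N^{-1}\sum_iy_i\phi(\bt_i)/h(\bt_i)$ satisfies $\EE_\eps\widehat\eps=\bar\eps$ and, as in \eqref{var}, $\EE(\widehat\eps-\bar\eps)^2\le C/N$.

In \eqref{est}, take $\lambda=\gamma_0\delta$ and replace each $\widehat\beta_\nu$, including $\widehat\beta_o$, by $\widehat\beta_\nu-\widehat\eps\,\sigma_\nu$. Since \eqref{thr} holds pointwise, \eqref{oracle} remains valid with $\bar\eps-\widehat\eps$ in place of $\bar\eps$. The risk is then at most $C\{\Phi(\delta)+N^{-1}+\Var W\}=o(N^{-\alpha})$. $\Box$

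\end{document}
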